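# Maxwell Decoding of Weighted Counter Braids and the Limit of Spatial Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Counter braids (CBs), due to Lu *et al.*, store the sizes of many network flows in shared counters. Spatial coupling raises their belief propagation (BP) threshold, but numerically not up to the area threshold. In this work, we ask whether the coupled threshold is instead a decoder-independent limit of some uncoupled system. We consider single-layer CBs with left-degree $k\ge3$, Poisson counter degrees, real-valued flow sizes, and no overflow. Each edge receives an independent weight $2^s$, with $s$ uniform on $\{0,\dots,b-1\}$. We prove that the coupled BP threshold converges as the chain length and then the smoothing parameter grow. Its limit is also the limit, as $b\to\infty$, of the Maxwell threshold of the uncoupled weighted CB, i.e., the point where the counters cease to determine the flows. Above this limit, and for large $b$, the fraction of undetermined flows is that of ordinary uncoupled BP decoding. Finally, on any finite simple graph with flow degrees at least two, and with weights sufficiently unbalanced around every cycle, we show that BP converges on exactly the flows that the counters determine.

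## I. Introduction

Counter braids (CBs) were introduced by Lu *et al.* for per-flow traffic measurement [1], [2]. Each flow increments a few counters selected by a sparse graph. The flow sizes are recovered by a belief propagation (BP) decoder that alternates between upper and lower bounds.

Rosnes proposed spatially-coupled CBs (SC-CBs) in [3], and Rosnes and Graell i Amat analyzed them in [4], [5]. They showed that the area threshold equals the potential threshold of Yedla *et al.* [6]. In [5] they obtained it as an upper bound on the threshold of the Maxwell decoder [7], with equality conjectured. They also found numerically that the coupled BP threshold settles below the area threshold, in contrast to the threshold saturation of low-density parity-check codes [8]. The coupled recursion lies outside the framework of [6], and these works give no interpretation of the value at which it settles.

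In this paper, we show that this value is a Maxwell threshold after all. Density evolution (DE) for CBs tracks only whether messages are exact, so it is unchanged when the edges receive positive weights. Whether the counters determine the flows can depend on the weights. For left-degree $k\ge3$, real-valued flow sizes, and weights drawn from $1,2,\dots,2^{b-1}$, we prove that the Maxwell threshold of the uncoupled CB tends to the limiting coupled threshold as $b\to\infty$. We also determine the Maxwell extrinsic information transfer (EXIT) curve outside a window of width $O(\ln\ln b/b)$. It is zero below the window and follows the BP EXIT curve above it. A separate finite-length result shows that sufficiently unbalanced weights make BP as strong as Maxwell decoding.

The main work is the converse, which must exhibit a second flow vector with the same counter values. We obtain it by running the coupled recursion on the certificates of linear programming duality. No potential function is used.

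Several ingredients have precedents. Bit shifts are known to help iterative erasure decoding in zigzag decodable codes [9], [10], and the achievability half of our result rests on the same idea. Linear inequalities with widely separated coefficients are related to min–max recursions in tropical geometry [11], [12]. Dual certificates were used to compare coupled and uncoupled codes in [13]. The comparison of one-sided and two-sided chains goes back to [8], and sprinkling was used to pass from a branching process to a core in [14].

## II. Weighted Counter Braids

A single-layer weighted CB is a bipartite graph $\mathcal G$ with $n$ flow nodes, $m$ counter nodes, and a weight $a_e>0$ on each edge $e$. Flow nodes have degree at least two. We denote by $f(e)$ and $c(e)$ the endpoints of $e$, and by $\partial v$ the set of edges at a node $v$.

Flow $f$ has a real size $\phi(f)\ge f_{\min}$. It is *small* if equality holds and *large* otherwise. Counters do not overflow, so counter $c$ holds $\phi(c)=\sum_{e\in\partial c}a_e\phi(f(e))$. We denote the matrix of this linear map by $\boldsymbol A$ and its columns by $\boldsymbol a_f$.

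Fix $k\ge3$ and $\gamma>0$. In the ensemble $\mathcal G(k,\gamma,b)$ there are $m=\lceil kn/\gamma\rceil$ counters, and each flow has $k$ edges. Every edge independently chooses a uniform counter and a weight $2^s$, with $s$ uniform on $\{0,\dots,b-1\}$. Each flow is large with probability $\epsilon$, independently of everything else. The ordinary CB is the case $b=1$. We write w.h.p. for "with probability tending to one as the graph size grows, all other parameters being fixed."

### A. Belief Propagation Decoding

With weights, the decoder of [1] starts from $\mu_e^{(0)}=f_{\min}$ and computes

$$\psi_e^{(\ell)}=\max\Big\{\frac1{a_e}\Big(\phi(c(e))-\sum_{e'\in\partial c(e)\setminus e}a_{e'}\mu_{e'}^{(\ell-1)}\Big),\ f_{\min}\Big\}.$$

The message $\mu_e^{(\ell)}$ is the minimum (for odd $\ell$) or the maximum (for even $\ell$) of $\psi_{e'}^{(\ell)}$ over $e'\in\partial f(e)\setminus e$. The estimate of a flow is formed in the same way from all its edges. By induction, odd iterations give nonincreasing upper bounds, and even iterations give nondecreasing lower bounds. These bounds hold for every flow vector with the given counter values.

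### B. Density Evolution and the EXIT Curve

Whether a message is exact at a given iteration depends only on the graph and the set of large flows. Hence the DE of [1] holds for every $b$. Let

$$g(x)=1-\mathrm e^{-\gamma x},\qquad H(x)=g(x)^{k-1},\qquad F(x)=\epsilon H(H(x)),$$

and put $x^{(0)}=\epsilon$ and $x^{(\ell+1)}=F(x^{(\ell)})$. The fractions of flows with an inexact estimate at iterations $2\ell+1$ and $2\ell+2$ converge in probability to

$$g(x^{(\ell)})^k\quad\text{and}\quad\epsilon\,h^{\rm EBP}(x^{(\ell)}),\tag{1}$$

respectively. Here $h^{\rm EBP}(x)=g(H(x))^k$ is the extended BP (EBP) EXIT function of [4]. The sequence $x^{(\ell)}$ decreases to the largest fixed-point $x^*$ of $F$.

**Lemma 1.** *If $0<x_0\le x$, $F(x_0)>x_0$, and $F(x)\le x$, then $x\ge x^*>0$.*

*Proof:* The derivative of $\ln H$ with respect to $\ln x$ is $(k-1)\gamma x/(\mathrm e^{\gamma x}-1)$, which is positive and strictly decreasing. So $\ln(F(x)/x)$ is strictly concave in $\ln x$. It is positive at $x_0$ and negative at $1$. Therefore $x^*>x_0$, and it is positive on $[x_0,x^*)$. ∎

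## III. Maxwell Decoder

A Maxwell decoder makes guesses when BP stalls and discards those that contradict the counters. It ends up knowing the set of *consistent* vectors, i.e., the flow vectors with entries at least $f_{\min}$ and the observed counter values. We take this as its definition, over the reals. Unlike a maximum *a posteriori* (MAP) decoder, it does not use a prior to choose among them.

**Definition 1 (Determined Flows).** Let $\mathcal R^\uparrow$ and $\mathcal R^\downarrow$ be the sets of flows to which some consistent vector assigns, respectively, more and less than the true size. A flow in neither set is *determined*.

Call $\boldsymbol v$ *admissible* if $\boldsymbol{Av}=\boldsymbol0$ and $v_f\ge0$ for every small $f$. Then $f\in\mathcal R^\uparrow$ if and only if $v_f>0$ for some admissible $\boldsymbol v$, and similarly for $\mathcal R^\downarrow$. For integer weights, $\boldsymbol v$ can be taken integral. The ambiguity then also occurs among integer flow vectors, provided that the large flows are large enough.

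Call $\boldsymbol y\in\mathbb R^m$ a *dual vector* if $\boldsymbol a_f\cdot\boldsymbol y\ge0$ for every flow $f$, with equality when $f$ is large.

**Lemma 2.**

1. *If a small flow $f$ is determined, then $\boldsymbol a_f\cdot\boldsymbol y>0$ for some dual vector $\boldsymbol y$.*
2. *If $\boldsymbol a_f\cdot\boldsymbol y\le0$ for all dual vectors of $\mathcal G-f$, then $f\in\mathcal R^\uparrow$. If $f$ is large and $\boldsymbol a_f\cdot\boldsymbol y\ge0$ for all of them, then $f\in\mathcal R^\downarrow$.*

*Proof:* Consider the cone generated by all columns and the negatives of the large columns. By Farkas' lemma, a vector lies in it if and only if it has nonnegative inner product with every dual vector. If the conclusion of 1) fails, then $-\boldsymbol a_f$ lies in the cone, which gives an admissible vector with $v_f\ge1$. In 2), the cone of $\mathcal G-f$ contains $-\boldsymbol a_f$ or $\boldsymbol a_f$. This gives an admissible vector with $v_f=1$ or $v_f=-1$, respectively. ∎

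The *gain* of a cycle is the product of the weights of every second edge, divided by the product of its remaining weights. The next theorem shows that BP can fall short of Maxwell decoding only through cycles of moderate gain.

**Theorem 1.** *Let $\mathcal G$ be a weighted CB without parallel edges and with all degrees at most $D$. Suppose that no cycle has gain in $[D^{-2n^2},D^{2n^2}]$. Then, for every flow vector, the BP estimates of a flow converge to its size if and only if the flow is determined.*

*Proof:* Convergence implies that the flow is determined, since the BP bounds hold for all consistent vectors. For the converse, let $[\phi(f)-L_f,\phi(f)+U_f]$ be the limiting interval of $f$. Note that $L_f=0$ for small $f$.

At a counter, intersect the product of the limiting incoming intervals with the hyperplane given by the counter value. By the update rules, the projection of this set on each neighboring flow is the limiting interval of that flow. Hence, for every edge $e=(f,c)$,

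$$a_eU_f\le\sum_{e'\in\partial c\setminus e}a_{e'}L_{f(e')},\qquad a_eL_f\le\sum_{e'\in\partial c\setminus e}a_{e'}U_{f(e')}.\tag{2}$$

*Small flows.* Let $\boldsymbol y$ be a dual vector, and put $M_f=\max_{e\in\partial f}a_e|y_{c(e)}|$. A flow with $M_f>0$ has an edge with $a_ey_{c(e)}\ge M_f/D$. If it is large, it also has one with $a_ey_{c(e)}\le-M_f/D$.

Suppose that $W=\max_fM_f\max\{U_f,L_f\}$ is positive. Choose $f_0$ and $E_0\in\{U_{f_0},L_{f_0}\}$ attaining it. Given $f_j$ and $E_j>0$, leave $f_j$ by an edge of the first kind if $E_j$ is an upper error, and of the second kind if it is a lower error. By (2), the counter $c$ reached has another edge $e'=(f_{j+1},c)$ such that

$$a_{e'}|y_c|E_{j+1}\ge D^{-2}M_{f_j}E_j\ge D^{-2(j+1)}W,$$

where $E_{j+1}$ is the error of $f_{j+1}$ of the opposite kind. The second inequality follows by induction. Since $M_{f_{j+1}}E_{j+1}\le W$, we get $a_{e'}|y_c|\ge D^{-2(j+1)}M_{f_{j+1}}$.

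Successive counters have opposite signs, so the walk never reverses an edge, and its first $n$ steps contain a cycle. At each flow of this cycle, the two values $a_e|y_{c(e)}|$ differ by a factor of at most $D^{2n}$. The product of these ratios is the gain, a contradiction. Thus $W=0$. By Lemma 2, BP converges on every determined small flow.

*Large flows.* We first note that the rank of any submatrix of $\boldsymbol A$ is the size of its largest matching. Indeed, a perfect matching of maximum weight product in a square submatrix differs from any other along cycles. Its product is therefore larger by a factor exceeding $D^{2n^2}$. As there are at most $D^n$ perfect matchings, the determinant is nonzero.

Let $R$ be the set of flows with $E_f=\max\{U_f,L_f\}>0$. No small flow of $R$ is determined, so some admissible $\boldsymbol v$ is positive on all of them. Adding to $\boldsymbol v$ a sufficiently small element of $\ker\boldsymbol A_R$ keeps it admissible. Thus, if $f\in R$ is determined, then $\ker\boldsymbol A_R$ vanishes at $f$, and deleting $f$ lowers the rank of $\boldsymbol A_R$.

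By König's theorem, the graph of $\boldsymbol A_R$ then has a minimum vertex cover containing $f$. A maximum matching pairs the set $R_1$ of flows in this cover with a set $C_1$ of counters outside it. All neighbors of $C_1$ in $R$ belong to $R_1$.

Take a perfect matching of $R_1$ and $C_1$ with maximum weight product. By (2), each matched edge $e$ shares its counter with an edge $e'$ such that $f(e')\in R_1\setminus\{f(e)\}$ and $a_eE_{f(e)}\le Da_{e'}E_{f(e')}$. Follow these edges until a cycle closes, and multiply the inequalities. The gain of the cycle is at most $D^n$, and it is at least $1$ by maximality. This is again a contradiction. ∎

Theorem 1 needs weights whose range grows with the graph. In the rest of the paper the range is fixed, and we use different arguments.

## IV. Spatially-Coupled Counter Braids

### A. Density Evolution Recursion

Let $w$ be the smoothing parameter. For a bounded nonnegative sequence $\xi=(\xi_i)_{i\in\mathbb Z}$, define

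$$(B\xi)_i=\frac1w\sum_{s=0}^{w-1}\xi_{i-s},\qquad(B^*\xi)_i=\frac1w\sum_{s=0}^{w-1}\xi_{i+s},$$

$$H\xi=\big(B^*g(B\xi)\big)^{k-1},\qquad T_\epsilon\xi=\epsilon H(H\xi).$$

Scalar functions act componentwise, so on constant sequences these operators reduce to $H$ and $F$ above. The operator $H$ is monotone and commutes with translations and reflections. It has Lipschitz constant $\Lambda=(k-1)\gamma$ in the supremum norm, and $(H\xi)_i$ depends only on positions at distance less than $w$ from $i$.

For an interval $I$, let $T_{\epsilon,I}$ be obtained by multiplying the output of each $H$ by the indicator $\mathbf 1_I$. For $I=[1,N]$, iterating $T_{\epsilon,I}$ gives the coupled recursion of [4], whose state vector is $B\xi$. The coupled BP threshold is

$$\epsilon^{\rm c}_{\rm BP}(N,w)\triangleq\sup\{\epsilon\in[0,1]\mid T_{\epsilon,I}^\ell\mathbf 1_I\to0\}.$$

It is nonincreasing in $N$, and we denote its limit by $\epsilon^{\rm c}(w)$.

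### B. Saturation to the Maxwell Threshold

The following theorem is our main result.

**Theorem 2.** *Let $k\ge3$ and $\gamma>0$. There are constants $\epsilon_{\rm sat}$ and $C$, depending only on $k$ and $\gamma$, such that the following holds for all sufficiently large $w$ and $b$.*

1. *$|\epsilon^{\rm c}(w)-\epsilon_{\rm sat}|\le C/w$.*
2. *If $\epsilon_{\rm sat}+C/b<\epsilon\le1$, then $x^*>0$, and for $\mathcal G(k,\gamma,b)$ we have, in probability,*

$$\frac{|\mathcal R^\uparrow|}n\to g(x^*)^k,\qquad\frac{|\mathcal R^\downarrow|}n\to\epsilon\,h^{\rm EBP}(x^*).\tag{3}$$

3. *If $0\le\epsilon<\epsilon_{\rm sat}-C\ln\ln b/b$, then w.h.p. every flow of $\mathcal G(k,\gamma,b)$ is determined.*

The limits in (3) are those of (1). Thus, in the range of 2), the undetermined flows coincide up to $o(n)$ with the flows that BP leaves unresolved on the same graph with unit weights.

The proof occupies the rest of this section and Sections V and VI. The constants $C_0,C_1,C_2$ below, and the meaning of "large $w$," depend only on $k$ and $\gamma$.

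### C. Perturbations of the Coupled Recursion

We first show that a small additive error costs only a small change in $\epsilon$.

**Lemma 3.** *There are $\theta_0,C_0>0$ such that, for all $w$, $\xi$, $\epsilon\in[0,1]$, and $0<\theta\le\theta_0$,*

$$T_\epsilon(\xi+\theta)\le T_{\epsilon+C_0\theta}\,\xi+\theta/2.$$

*Proof:* Put $\tau=\min\{1/2,1/(4\Lambda)\}$, $\theta_0=\tau/\gamma$, and $Q=(1+\gamma\theta/\tau)^{k-1}$. With $z=B^*g(B\xi)$, we have $H(\xi+\theta)\le(z+\gamma\theta)^{k-1}$. Where $z\ge\tau$, this is at most $Qz^{k-1}$. Elsewhere it is at most $z^{k-1}+\Lambda(2\tau)^{k-2}\theta\le z^{k-1}+\theta/2$, because $k\ge3$. Thus

$$H(\xi+\theta)\le QH\xi+\theta/2.$$

Concavity of $g$ gives $H(Q\xi)\le Q^{k-1}H\xi$. Hence $H(H(\xi+\theta))\le Q^kH(H\xi)+\theta/2$, and $Q^k\le1+C_0\theta$ for a suitable $C_0$. ∎

Above the coupled threshold, there is a profile that sustains itself even against a drift. For a sign $\sigma\in\{+,-\}$, put $p_+=\epsilon$ and $p_-=1$.

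**Lemma 4.** *There is $C_1$ such that, for large $w$ and $\epsilon^{\rm c}(w)+C_1/w<\epsilon\le1$, there are $\delta>0$ and finitely supported $Y^+,Y^-:\mathbb Z\to[0,1]$ with the following properties.*

1. *Whenever $Y_i^\sigma>0$, we have $g(\nu_{\sigma,i})\ge Y_i^\sigma+\delta$, where*

$$\nu_{\sigma,i}=\frac{p_\sigma}w\sum_{s=0}^{w-1}\Big(\frac1w\sum_{s'=0}^{w-1}Y^{-\sigma}_{i-s+s'+3}\Big)^{k-1}.\tag{4}$$

2. *Some $x_0>0$ satisfies $F(x_0)>x_0$ and $x_0\le\epsilon(\max_iY_i^-)^{k-1}$.*

*Proof:* Put $\delta=3\Lambda/w$ and $\theta=4(k-1)(\Lambda+1)\delta$, and define $C_1$ by $C_1/w=C_0\theta$. At $\epsilon_1=\epsilon-C_0\theta$, some finite chain has a nonzero fixed-point $X$, and $X\le T_{\epsilon_1}X$.

If $\max X\le\theta$, then Lemma 3, with $\xi=0$ and with $\max X$ in place of $\theta$, gives $X\le\frac12\max X$. This is impossible, so $\xi=(X-\theta)_+$ is nonzero. Lemma 3 also gives $X\le T_\epsilon\xi+\theta/2$, whence

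$$T_\epsilon\xi\ge\xi+\theta/2\quad\text{on the support of }\xi.\tag{5}$$

Define

$$Y^+=\big(g(B\xi)-2\delta\big)_+,\qquad Y^-=\Big(g\big(B(B^*Y^+)^{k-1}\big)-2\delta\Big)_+.$$

Then $Y^-\ge g(BH\xi)-2(\Lambda+1)\delta$, so $\epsilon(B^*Y^-)^{k-1}\ge T_\epsilon\xi-\theta/2$. By (5),

$$\epsilon(B^*Y^-)^{k-1}\ge\xi.\tag{6}$$

Without the shift by $3$ in (4), property 1) would therefore hold with margin $2\delta$. The shift changes each inner average by at most $3/w$, and hence changes $g(\nu_{\sigma,i})$ by at most $\delta$. Property 2) follows from (5) and (6) with $x_0=\max\xi$. ∎

Below the coupled threshold, a decoding front advances even in the presence of an additive error.

**Lemma 5.** *Let $0<\theta\le\theta_0$, $\epsilon_1=\epsilon+C_0\theta<\epsilon^{\rm c}(w)$, and $P\xi=T_\epsilon\xi+\theta/4$. Then, for some $\ell_1$,*

$$P^{\ell_1}(\mathbf 1_{[0,\infty)}+\theta)\le\mathbf 1_{[1,\infty)}+\theta.$$

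*Proof:* Let $I=[0,\infty)$. The sequences $X^{(\ell)}=T^\ell_{\epsilon_1,I}\mathbf 1_I$ are nondecreasing in the position, and they decrease with $\ell$ to a fixed-point $X$.

Suppose that $X\ne0$, and choose $\epsilon_2\in(\epsilon_1,\epsilon^{\rm c}(w))$. Put $\xi_i=\min\{X_i,X_{2M-i}\}$ and $\rho=X_{M-2w}/\sup X$. Then $\xi_i\ge\rho X_i$ for $i\le M+2w$, and $\rho\to1$ as $M\to\infty$. For large $M$ and $i\le M$, concavity of $g$ gives

$$(T_{\epsilon_2,[0,2M]}\xi)_i\ge\frac{\epsilon_2}{\epsilon_1}\rho^{(k-1)^2}X_i\ge\xi_i.$$

By reflection, $T_{\epsilon_2,[0,2M]}\xi\ge\xi$ everywhere. The DE of this finite chain thus stays above $\xi\ne0$, contradicting the choice of $\epsilon_2$. Hence $X=0$.

Let $\zeta=\theta/(4\Lambda^2)$, and choose $\ell_0$ with $X^{(\ell_0)}_i\le\zeta$ for $i\le3w$. Put $i_0=2w\ell_0+3w+1$ and $V^{(\ell)}=T^\ell_{\epsilon_1,I}\mathbf 1_{[i_0,\infty)}\le X^{(\ell)}$. On $i\le3w$, the sequence $V^{(\ell)}$ vanishes for $\ell\le\ell_0$ and is at most $\zeta$ afterwards. So $T_{\epsilon_1}V^{(\ell)}$ is at most $\theta/4$ on $i<w$, and it equals $V^{(\ell+1)}$ on $i\ge w$. By Lemma 3,

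$$P(V^{(\ell)}+\theta)\le T_{\epsilon_1}V^{(\ell)}+3\theta/4\le V^{(\ell+1)}+\theta.$$

For large $\ell$ we have $V^{(\ell)}\le\zeta$ on $i\le i_0+2w$, and then the middle expression is at most $\theta$ on $i\le i_0$. It is at most $1+\theta$ everywhere. Translating by $i_0$ proves the claim. ∎

To relate weights to positions, generate $a_e=2^{\lfloor b\omega_e\rfloor}$ with $\omega_e$ uniform on $[0,1)$, and put

$$r_e=\lfloor w\omega_e\rfloor,\qquad\lambda=2^{b/w}.$$

The offsets $r_e$ are independent and uniform on $\{0,\dots,w-1\}$. If $\lambda\ge2$, then

$$\lambda^{r_e-1}\le a_e\le\lambda^{r_e+1}.\tag{7}$$

## V. Asymptotic Analysis Above the Coupled Threshold

**Proposition 1.** *If $w$ is large, $b\ge w\log_2k$, and $\epsilon^{\rm c}(w)+C_1/w<\epsilon\le1$, then $x^*>0$ and (3) holds.*

We keep these assumptions throughout the section, so that $\lambda\ge k$. Take $Y^\pm$ and $\delta$ from Lemma 4, and let $J=\{(\sigma,i)\mid Y_i^\sigma>0\}$. For a weighted CB, define

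$$K^\sigma\triangleq\{c\mid\sigma y_c\le0\text{ for every dual vector }\boldsymbol y\}.$$

These sets can only grow when flows are added. In view of Lemma 2, our task is to show that they are large.

### A. Self-Supporting Sets

We write $[m]=\{1,\dots,m\}$ for the set of counters.

**Definition 2 (Self-Supporting Set).** Let $Z\subseteq[m]\times J$. An edge $e=(f,c)$ *supports* the triple $(c,\sigma,i)$ from $Z$ if

1. $f$ is large or $\sigma=-$, and
2. $(c(e'),-\sigma,i-r_e+r_{e'}+3)\in Z$ for every $e'\in\partial f\setminus e$.

The set $Z$ is *self-supporting* if each of its triples is supported from $Z$. It is *rich* if, for each $(\sigma,i)\in J$, it contains at least $mY_i^\sigma$ triples of the form $(c,\sigma,i)$.

**Lemma 6.** *If $Z$ is self-supporting and $(c,\sigma,i)\in Z$, then $c\in K^\sigma$.*

*Proof:* Let $\boldsymbol y$ be a dual vector, and suppose that the maximum of $\sigma y_c\lambda^i$ over $Z$ is positive. Take a maximizing triple and an edge $e=(f,c)$ that supports it. The first condition gives $\sigma\,\boldsymbol a_f\cdot\boldsymbol y\le0$. So some $e'\in\partial f\setminus e$ satisfies

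$$-\sigma a_{e'}y_{c(e')}\ge\frac{\sigma a_ey_c}{k-1}.$$

By (7),

$$-\sigma y_{c(e')}\lambda^{i-r_e+r_{e'}+3}\ge\frac\lambda{k-1}\,\sigma y_c\lambda^i>\sigma y_c\lambda^i.$$

By the second condition, this contradicts maximality. ∎

### B. Existence of a Rich Self-Supporting Set

A bounded number of DE iterations only gives a set in which most triples are supported, whereas Lemma 6 needs all of them. We show instead that pruning the unsupported triples takes a linear number of rounds. Many rounds then remove only a bounded number of triples, and a few additional flows stop the pruning at one of them.

Let $\mathcal P(m,\gamma')$ be the random CB with $m$ counters and a Poisson number of flows of mean $\gamma'm/k$, each drawn as in Section II. Flows of disjoint descriptions occur independently. For $\gamma'<\gamma$, we can couple $\mathcal P(m,\gamma')$ to be w.h.p. a subgraph of $\mathcal G-f$, for a fixed flow $f$.

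We use the following consequence of Chebyshev's inequality. If the law of a random set $K\subseteq[j]$ is invariant under permutations, and $S\subseteq[j]$ is a fixed set of size $q$, then

$$\Pr\Big(\Big|\frac{|K\cap S|}q-\frac{|K|}j\Big|>\alpha\Big)\le\frac1{4q\alpha^2}.\tag{8}$$

**Lemma 7.** *Let $\eta=\delta/10$. W.h.p., $\mathcal P(m,(1-\eta)\gamma)$ has a rich self-supporting set.*

*Proof:* Split the flows into independent families $\Pi_1\sim\mathcal P(m,(1-2\eta)\gamma)$ and $\Pi_2\sim\mathcal P(m,\eta\gamma)$.

For $(1-\eta)m\le j\le m$, let $G_j$ consist of the flows of $\Pi_1$ whose counters all lie in $[j]$. Put $Z_j^0=[j]\times J$, and let $Z_j^{\ell+1}$ consist of the triples of $[j]\times J$ supported from $Z_j^\ell$ by an edge of $G_j$. These sets decrease with $\ell$ and increase with $j$.

Let $t_j$ be the first $\ell$ for which $Z_j^\ell$ is not rich, or $\infty$ if there is none. Then $t_j$ is nondecreasing in $j$. Also, $t_j\ge1$ because $Y_i^\sigma\le1-\delta$ on $J$.

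*Step 1: Pruning is slow.* Fix an integer $q$. For $j+q\le m$, we claim that

$$\Pr(t_j=t_{j+q}<\infty)\le\frac{|J|}{8q\eta^2}.\tag{9}$$

Let $S=\{j+1,\dots,j+q\}$, and condition on a realization of $G_j$ with $t_j<\infty$. The set $Z=Z_j^{t_j-1}$ is rich. For $c\in S$ and $(\sigma,i)\in J$, the number of flows of $\Pi_1$ supporting $(c,\sigma,i)$ from $Z$ is therefore Poisson, with mean at least $(1-2\eta)\gamma\nu_{\sigma,i}$. Such a flow has exactly one edge outside $[j]$, so these numbers are independent for different $c$. Each is positive with probability at least

$$(1-2\eta)g(\nu_{\sigma,i})\ge Y_i^\sigma+8\eta,$$

and in that case $(c,\sigma,i)\in Z_{j+q}^{t_j}$. By Chebyshev's inequality, outside an event of probability $|J|/(16q\eta^2)$, every $(\sigma,i)\in J$ occurs in $Z_{j+q}^{t_j}$ at a fraction at least $Y_i^\sigma+6\eta$ of the counters of $S$.

Now remove the conditioning. The law of $Z_{j+q}^{t_{j+q}}$, taken to be empty if $t_{j+q}=\infty$, is invariant under permutations of $[j+q]$. This set is not rich. So some $(\sigma,i)$ occurs in it at a fraction less than $Y_i^\sigma/(1-\eta)\le Y_i^\sigma+2\eta$ of $[j+q]$. Apply (8) to every element of $J$. Outside an event of probability $|J|/(16q\eta^2)$, this $(\sigma,i)$ occurs at a fraction less than $Y_i^\sigma+4\eta$ of $S$.

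The two conclusions are incompatible when $t_j=t_{j+q}<\infty$, which proves (9).

Put $M=\lfloor\eta m/q\rfloor$, and apply (9) to $j=m-q,m-2q,\dots,m-Mq$. By Markov's inequality, with probability at least $1-|J|/(4q\eta^2)$, at most half of these $M$ events occur. In that case $t_m\ge M/2$.

*Step 2: Sprinkling stops the pruning.* Condition on a realization of $\Pi_1$ with $t_m\ge M/2$. The sets $Z^\ell=Z_m^\ell$ are rich for $\ell<M/2$. The differences $D_\ell=Z^\ell\setminus Z^{\ell+1}$ are disjoint and have total size at most $m|J|$. For large $m$, at least $M/4$ indices $\ell<M/2$ therefore satisfy

$$|D_\ell|\le d\triangleq5q|J|/\eta.$$

Each counter appears in at most $|J|$ differences. We can thus select at least $M/(4d|J|+4)$ of these indices so that no counter appears in two selected differences.

For a selected $\ell$, consider the event that every triple of $D_\ell$ is supported from $Z^\ell$ by the *first* edge of some flow of $\Pi_2$. For one triple, the number of such flows is Poisson with mean at least $\eta\gamma\nu_{\sigma,i}/k\ge\eta\delta/k$. Increasing events of independent variables are positively correlated (Harris' inequality). So the event has probability at least $(1-\mathrm e^{-\eta\delta/k})^d$, which does not depend on $m$.

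The events for different selected indices concern flows whose first edges go to disjoint sets of counters, so they are independent. Their number tends to infinity, and w.h.p. one of them occurs.

For that $\ell$, the triples of $Z^{\ell+1}$ are supported from $Z^\ell$ by $\Pi_1$, and those of $D_\ell$ by $\Pi_2$. Hence $Z^\ell$ is rich and self-supporting. The total failure probability is at most $|J|/(4q\eta^2)+o(1)$, and $q$ is arbitrary. ∎

### C. The Maxwell EXIT Curve

*Proof of Proposition 1:* Let $u^\sigma$ be the supremum of all $u\ge0$ such that, for some $\gamma'<\gamma$, w.h.p. $|K^\sigma|\ge um$ in $\mathcal P(m,\gamma')$. Lemmas 6 and 7 give $u^\sigma\ge\max_iY_i^\sigma$. We claim that

$$u^\sigma\ge g\big(p_\sigma(u^{-\sigma})^{k-1}\big).\tag{10}$$

Suppose that a flow has one edge at $c$ and all other edges in $K^{-\sigma}$, and that the flow is large or $\sigma=-$. Then $c\in K^\sigma$, by the definition of a dual vector.

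Assume that w.h.p. $|K^{-\sigma}|\ge um$ in $\mathcal P(m,\gamma')$. Let $\gamma'<\gamma''<\gamma$ and $q=\lfloor\sqrt m\rfloor$. For large $m$, the flows of $\mathcal P(m,\gamma'')$ that lie within $[m-q]$ contain a copy of $\mathcal P(m-q,\gamma')$. Condition on these flows, and on the likely event that their set $K^{-\sigma}$ has at least $u(m-q)$ elements.

Each of the last $q$ counters then independently has a flow of the kind just described, with probability at least $1-\exp(-\gamma''p_\sigma u^{k-1})-o(1)$. So w.h.p. at least this fraction of them, up to $o(1)$, lies in $K^\sigma$. By (8), applied without conditioning, the same holds for all $m$ counters. Letting $\gamma''\uparrow\gamma$ and $u\uparrow u^{-\sigma}$ proves (10).

Put $x=\epsilon(u^-)^{k-1}$. By (10), we have $u^+\ge g(x)$ and $u^-\ge g(H(x))$, so $x\ge F(x)$. Lemma 4 gives $x\ge x_0$, and Lemma 1 then gives $x\ge x^*>0$. Therefore

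$$u^+\ge g(x^*),\qquad u^-\ge g(H(x^*)).$$

Fix a flow $f$ of $\mathcal G$. Its counters, and whether it is large, are independent of $\mathcal G-f$. By Lemma 2, $f\in\mathcal R^\uparrow$ if all its counters lie in $K^+(\mathcal G-f)$. Likewise, $f\in\mathcal R^\downarrow$ if it is large and all its counters lie in $K^-(\mathcal G-f)$. Hence

$$\liminf_{n\to\infty}\frac{\mathbb E|\mathcal R^\uparrow|}n\ge g(x^*)^k,\qquad\liminf_{n\to\infty}\frac{\mathbb E|\mathcal R^\downarrow|}n\ge\epsilon\,h^{\rm EBP}(x^*).$$

Conversely, a flow with an exact upper estimate is not in $\mathcal R^\uparrow$, and one with an exact lower estimate is not in $\mathcal R^\downarrow$. By (1), w.h.p. neither fraction exceeds its claimed limit by any fixed positive amount. Since the fractions are bounded, (3) follows. ∎

## VI. Asymptotic Analysis Below the Coupled Threshold

**Proposition 2.** *There is $C_2$ such that, if $w$ is large, $b\ge w\log_2\log_2w$, and $0\le\epsilon<\epsilon^{\rm c}(w)-C_2/w$, then w.h.p. all BP estimates converge to the true sizes. In particular, every flow is determined.*

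*Proof:* Put $E_e^{(0)}=1$ and

$$E_e^{(\ell)}=\chi_e^{(\ell)}\min_{e'\in\partial f(e)\setminus e}\ \frac1{a_{e'}}\sum_{e''\in\partial c(e')\setminus e'}a_{e''}E_{e''}^{(\ell-1)},\tag{11}$$

where $\chi_e^{(\ell)}=0$ if $\ell$ is even and $f(e)$ is small, and $\chi_e^{(\ell)}=1$ otherwise. If all messages $\mu_e$ have error at most $z$ at an even iteration, then $\ell$ iterations later their errors are at most $zE_e^{(\ell)}$. It therefore suffices to find an even $L$ with $\max_eE_e^{(L)}\le1/2$ w.h.p.

*Step 1: The tree.* Consider the random computation tree in which each counter has $d\sim\text{Poisson}(\gamma)$ children. Define $\bar E^{(\ell)}$ by (11), with each sum replaced by $\min\{d,\ln n\}$ times its largest term, and empty sums by zero. This is an upper bound on $E^{(\ell)}$ on trees with degrees at most $\ln n$. Let $\xi_i^{(\ell)}=\Pr(\bar E^{(\ell)}>\lambda^{-i})$, so that $\xi^{(0)}=\mathbf 1_{[1,\infty)}$.

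By (7), the term of $e'$ in the minimum exceeds $\lambda^{-i}$ only if $d>\lambda$, or if some child edge $e''$ has value exceeding $\lambda^{-(i+r_{e''}-r_{e'}+3)}$. Since $\lambda\ge\log_2w$, we have $\Pr(d>\lambda)\le\mathrm e^\gamma2^{-\lambda}\le\mathrm e^\gamma/w$. The offsets are symmetric under $r\mapsto w-1-r$, and the shift by $3$ changes an average by at most $3/w$. Thus

$$\xi^{(\ell)}\le H\xi^{(\ell-1)}+\delta'\ \ (\ell\text{ odd}),\qquad\xi^{(\ell)}\le\epsilon H\xi^{(\ell-1)}+\delta'\ \ (\ell\text{ even}),$$

where $\delta'=(3\Lambda+(k-1)\mathrm e^\gamma)/w$.

Put $\theta=4(\Lambda+1)\delta'$, and define $C_2$ by $C_2/w=C_0\theta$. Then $\xi^{(\ell+2)}\le P\xi^{(\ell)}$ for even $\ell$. Applying Lemma 5 a total of $j$ times gives $\Pr(\bar E^{(2j\ell_1)}>\lambda^{-j})\le\theta$.

Next, let $\Gamma=2^b\ln n$ and $\pi_t=\Pr(\bar E^{(2j\ell_1+t)}>\lambda^{-j}\Gamma^t)$. At least two independent branches enter each minimum, so $\pi_{t+1}\le(\gamma\pi_t)^2$. For large $w$ we have $\gamma^2\theta\le1/2$, and hence $\gamma^2\pi_t\le2^{-2^t}$. Choose

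$$j=\lceil\sqrt{\ln n}\rceil,\qquad t=2\lceil\log_2\ln n\rceil,\qquad L=2j\ell_1+t+2.$$

For $\ell\in\{L-2,L-1\}$, we obtain

$$\Pr\big(\bar E^{(\ell)}>\lambda^{-j}\Gamma^{t+1}\big)=o(1/n).\tag{12}$$

*Step 2: The graph.* W.h.p. all degrees are at most $\ln n$, and then all computation trees of at most $L$ iterations have $n^{o(1)}$ nodes. Call a computation tree *clean* if no node is repeated in it. Exposing a clean tree of this size uses only $n^{o(1)}$ flows and counters. So its probability is $1+o(1)$ times its probability in the Poisson model, uniformly over such trees. By (12) and a union bound, w.h.p. every clean tree of $L-2$ or $L-1$ iterations has value at most $\lambda^{-j}\Gamma^{t+1}$.

Furthermore, w.h.p. every ball of radius $2L+4$ has at most one cycle. Otherwise there would be a path of length $O(L)$ with two additional edges among its nodes, and the expected number of these is $\mathrm e^{O(L)}/n=o(1)$.

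Fix an edge $e$, and consider the ball around $f(e)$. Call an edge *good* if it is a bridge of this ball whose counter side is a tree. A flow off the cycle has at most one edge that is not good. For a flow on the cycle, the edges that are not good are its two cycle edges.

Since $k\ge3$, we can choose a good $e'$ in (11), except possibly when $f(e)$ is on the cycle and $e$ is not. In that case, choose a cycle edge $e'$. Each resulting $e''$ is either on the cycle or belongs to a flow off the cycle, so a good edge is available one step later. All computation trees beyond a good edge are clean. Hence

$$\max_eE_e^{(L)}\le\lambda^{-j}\Gamma^{t+3}\to0,$$

since $j\ge\sqrt{\ln n}$ and $t\ln\Gamma=O((\ln\ln n)^2)$. ∎

*Proof of Theorem 2:* Take large $w$ and $w'$, and take $b$ large enough for both propositions. Their conclusions are incompatible, so

$$\epsilon^{\rm c}(w)-C_2/w\le\epsilon^{\rm c}(w')+C_1/w'.$$

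Thus $\epsilon^{\rm c}(w)$ is a Cauchy sequence, and its limit $\epsilon_{\rm sat}$ satisfies 1). Part 2) follows from 1) and Proposition 1 with $w=\lfloor b/\log_2k\rfloor$. Part 3) follows from 1) and Proposition 2 with $w=\lfloor b/\log_2\log_2b\rfloor$. ∎

## VII. Discussion and Future Work

The ensembles $\mathcal G(k,\gamma,b)$ share one DE recursion, and hence one EBP EXIT curve and one area threshold. By Theorem 2, as $b\to\infty$ their Maxwell EXIT curve is obtained by cutting the upper branch of the EBP curve with a vertical line at $\epsilon_{\rm sat}$. Any gap between the area threshold and the limiting coupled threshold, such as the one observed in [4], [5], is therefore also a gap between the area threshold and the Maxwell threshold of widely weighted CBs.

The proof also suggests why the two systems agree. A position in the coupled chain corresponds to an order of magnitude in the weighted CB. Below the threshold, a decoding front drives the errors to zero. Above it, a self-sustaining profile forces the signs of all dual vectors. The weights serve here to identify the threshold. They deepen the counters by up to $b-1$ bits, and we claim no saving in memory.

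Our results do not locate the Maxwell threshold for $b=1$, which is the subject of the conjecture in [4], and they do not determine the MAP threshold. It would also be of interest to extend Theorem 2 to irregular and multilayer CBs, and to decide whether the transition is sharp for each fixed $b$.
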